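# Global Minimizers of the Adaptive Conic Cubic Overestimation Model with a Positive Definite Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimizers of the Adaptive Conic Cubic Overestimation (ACCO) model in $n$ variables. The model matrix is assumed positive definite, and the model is minimized on the half-space where its denominator is positive. Contrary to an earlier claim, the minimizer need not be unique. We prove that there are at most $2n$ global minimizers, and that for $n\ge2$ there can be $\lfloor 3n/2\rfloor$. The latter number is an exact threshold: for $n\ge 2$, the denominators at $k$ global minimizers can fill an open set of $k$-tuples if and only if $k\le\lfloor 3n/2\rfloor$. They can be prescribed arbitrarily if $k<\lfloor 3n/2\rfloor$. We also find the sharp bound on the product of the norms of the step and the horizontal vector under which there is at most one critical point.

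**Key words.** conic model, cubic regularization, global minimizer, hidden convexity, resultant, unconstrained optimization

## 1. Introduction

The subject of this paper is the subproblem

$$\min_{s\in H}\ c(s)=\frac{g^Ts}{1+h^Ts}+\frac{s^TBs}{2(1+h^Ts)^2}+\frac{\sigma}{3}\|s\|^3,\qquad H=\{s\in R^n:1+h^Ts>0\}. \tag{1.1}$$

Up to an additive constant, $c$ is the ACCO model of Zhao [1]. It joins the conic model of Davidon and Sorensen (see [2, 3]) to the cubic term of Nesterov and Polyak [4] and Cartis, Gould and Toint [5]. We call $\nu=1+h^Ts$ the *denominator* of $s$.

Each ingredient is well understood. For $h=0$, all global minimizers have the same norm, and there is at most one other local minimizer. Hsia, Sheu and Yuan [6] proved this for every power $p>2$ of the norm. Optimality conditions for the conic model in a trust region are given in [7, 8]. When $B$ is positive definite, both problems have a unique solution in $H$, since the first is strictly convex in $s$ and the second in $s/\nu$. Lemma 3.1 of [1] asserts the same uniqueness for (1.1).

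Several *local* minimizers are known to occur in related problems. Song, Xia and Liu [9] obtain any finite number of them by coupling an indefinite quadratic to a specially designed convex function. Tikhonov regularized total least squares, which also adds a penalty to a fraction, can have local nonglobal minimizers (see [10, 11]). We know of no count of the minimizers of (1.1).

We ask how many *global* minimizers (1.1) can have when $B$ is positive definite, and how many of them can be placed freely. Distinct global minimizers turn out to have distinct denominators. For $k\ge1$, let $D_{n,k}$ be the set of tuples $0<\nu_1<\dots<\nu_k$ such that some problem (1.1) in $R^n$, with $B\succ0$, $\sigma>0$ and $h\ne0$, has exactly $k$ global minimizers, with these denominators. For $n\ge2$ we prove the following.

| Number of minimizers | The set $D_{n,k}$ | Theorem |
|---|---|---|
| $k<\lfloor 3n/2\rfloor$ | contains every tuple | 4.3 |
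| $k=\lfloor 3n/2\rfloor$ | has nonempty interior | 4.4 |
| $k>\lfloor 3n/2\rfloor$ | has empty interior | 3.3 |
| $k>2n$ | is empty | 3.1 |

We do not decide whether $D_{n,k}$ is empty for $\lfloor 3n/2\rfloor<k\le2n$.

Section 2 gives a reduction to one variable, a counterexample to uniqueness, and the sharp radius within which uniqueness holds. The upper bounds are proved in Section 3, and models with many minimizers are constructed in Section 4. Conclusions are drawn in Section 5.

Notation: $\|\cdot\|$ denotes the Euclidean norm and $\mathrm i=\sqrt{-1}$. A *quadratic* is a real polynomial of degree at most two.

## 2. Basic properties of the model

The following assumption is in force throughout.

**Assumption 2.1** $B$ is symmetric positive definite, $\sigma>0$ and $h\neq0$.

Rotating and scaling $s$, and multiplying $c$ by a positive number, do not change the denominators of the minimizers. So $h$ and $\sigma$ may be normalized at will. If $s=0$ is a global minimizer, then $g=0$ and there is no other.

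Call a quadratic $P(s)$ *admissible* if it is positive and strictly convex on the hyperplane $\nu=0$. The first lemma clears the denominator of the model.

**Lemma 2.1** *Let $P$ be a quadratic and*

$$F=P+\frac\sigma3\nu^2\|s\|^3. \tag{2.1}$$

*Then $F/\nu^2$ is a constant plus a model (1.1) with $B\succ0$ if and only if $P$ is admissible.*

Proof. We can write uniquely $P=P(0)\nu^2+\nu g^Ts+\frac12s^TBs$. On the hyperplane $\nu=0$ this equals $\frac12s^TBs$. Every nonzero vector is either a multiple of a point of this hyperplane or parallel to it, and the claim follows. □

For admissible $P$, the function $F$ is strongly convex on each hyperplane $\nu=\text{const}$. Denote its minimizer there by $s(\nu)$ and its minimum by $\Psi(\nu)$. Fixing the denominator in this way is the device used in [10]. If $c_*$ is the optimal value and $F=\nu^2(c-c_*)$, then $\Psi\ge0$ on $(0,\infty)$, and the global minimizers correspond one-to-one to the positive zeros of $\Psi$.

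**Example 2.2** Let $n=1$, $h=1$ and

$$c(s)=\frac{4080\,s}{1+s}+\frac{396\,s^2}{(1+s)^2}+16807|s|^3 .$$

Then $c>0$ for $s>0$, while for $0<\nu\le1$,

$$\nu^2(c+1600)=(7\nu-2)^2(7\nu-3)^2(11-7\nu).$$

Thus $-5/7$ and $-4/7$ are both global minimizers, and a local maximizer lies between them. Since $B=792>0$, the assertions on critical values, global optimality and uniqueness in Lemma 3.1 of [1] do not hold as stated.

The next theorem shows how much of that lemma can be recovered.

**Theorem 2.3** *Under Assumption 2.1, $c$ has a unique minimizer on the ball $\Omega=\{s:\|h\|\|s\|\le\frac12\}$, and no other point of $\Omega$ is critical. The statement fails if $\frac12$ is replaced by any larger constant.*

Proof. Put $w=s/\nu$ and $\tau=1-h^Tw=1/\nu$. Then $\Omega$ becomes the convex set $\{2\|h\|\|w\|\le\tau\}$, and

$$c=g^Tw+\tfrac12w^TBw+\tfrac\sigma3r^3,\qquad r=\|w\|/\tau .$$

Differentiate at $w\ne0$ in a direction $v$, and set $\alpha=w^Tv/\|w\|$, $b=r\,h^Tv$. From $r\tau=\|w\|$ we get

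$$\tau r'=\alpha+b,\qquad \tau^2rr''=\|v\|^2-\alpha^2+2b(\alpha+b).$$

On $\Omega$ we have $|\alpha|\le\|v\|$ and $2|b|\le\|v\|$, so $\|v\|^2\ge\frac12\alpha^2+2b^2$. Hence

$$\frac{\tau^2(r^3)''}{3r}=\|v\|^2+\alpha^2+6\alpha b+4b^2\ge\tfrac32(\alpha+2b)^2\ge0 .$$

As $r^3$ is $C^2$, the model is strictly convex in $w$ on $\Omega$. This proves the first statement.

For the second, take $n=h=\sigma=1$, $B=0$ and $g=\theta^2(1-\theta)^2$, with $\theta>\frac12$ close to $\frac12$. For $s<0$ we have $c'(s)=g/(1+s)^2-s^2$, which has the simple zeros $-\theta$ and $\theta-1$. Both persist for small $B>0$. □

## 3. Upper bounds on the number of global minimizers

We bound the number of minimizers in every affine subspace, because this stronger form is needed afterwards.

**Theorem 3.1** *Under Assumption 2.1, an affine subspace $V$ of dimension $d\ge1$ contains at most $2d$ global minimizers of (1.1). In particular, (1.1) has at most $2n$ global minimizers.*

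Proof. Normalize $\sigma=2$ and let $F=\nu^2(c-c_*)$. Suppose that $V$ contains $k\ge2$ global minimizers, with denominators $\nu_1<\dots<\nu_k$. None of them is $0$.

*Step 1: a dual formula.* Let $y\in R^{d-1}$ be the orthogonal projection of $s\in V$ onto the directions of $V$ along which $\nu$ is constant. In a suitable orthonormal basis, we have on $V$

$$\|s\|^2=\omega(\nu)+\|y\|^2,\qquad P=q(\nu)+\sum_{l=1}^{d-1}\big(\lambda_ly_l^2-2\ell_l(\nu)y_l\big). \tag{3.1}$$

Here $\lambda_l>0$, the $\ell_l$ are affine, $q$ is a quadratic, and $\omega$ has degree exactly two. If $0\notin V$, then $\omega>0$ on $R$. If $0\in V$, then $\omega=\gamma(\nu-1)^2$ with $\gamma>0$, and $q(1)=-c_*>0$. For $\mu\ge0$ define

$$Q(\nu,\mu)=\min_y\{P+\mu\|s\|^2\}=q(\nu)+\mu\omega(\nu)-\sum_l\frac{\ell_l(\nu)^2}{\lambda_l+\mu}.$$

As in the duality for the cubic model [4], we use

$$\tfrac23\nu^2\|s\|^3\ge\mu\|s\|^2-\mu^3/(3\nu^4),$$

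with equality at $\mu=\nu^2\|s\|$. The minimizer of $F$ in $y$ also minimizes $P+\mu\|s\|^2$ for the corresponding $\mu$, since the gradients agree. Therefore

$$\min_yF=\max_{\mu\ge0}\Big\{Q(\nu,\mu)-\frac{\mu^3}{3\nu^4}\Big\},\qquad\nu>0. \tag{3.2}$$

*Step 2: two equations that are quadratic in $\nu$.* Put

$$E=\frac{3\nu^4Q}{\mu^3},\qquad S=4Q+\nu Q_\nu,\qquad T=\mu Q_\mu-3Q .$$

For $\nu,\mu>0$, the critical points of $E$ are the common zeros of $S$ and $T$.

Admissibility gives $Q(0,0)>0$. At a global minimizer $P=-\frac23\nu^2\|s\|^3<0$, so $Q(\nu_i,0)<0$. Hence the quadratic $Q(\cdot,0)$ is negative on an open interval $I$ with $[\nu_1,\nu_k]\subset I\subset(0,\infty)$.

For $\nu\in I$, we have $E\to-\infty$ as $\mu\to0$ and $E\to0$ as $\mu\to\infty$. By (3.2), the maximum $M(\nu)=\max_{\mu>0}E$ exists, $M\ge1$, and $M(\nu_i)=1$. In particular $Q(\nu,\cdot)$ is not constant, so its formula gives $Q_\mu>0$. Then $T_\mu=\mu Q_{\mu\mu}-2Q_\mu<0$. Thus the maximizing $\mu$ is unique and smooth in $\nu$.

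Now $M'$ vanishes at each $\nu_i$ and, by Rolle's theorem, between consecutive ones. So $S$ and $T$ have at least $2k-1$ common zeros with $\mu>0$.

*Step 3: the resultant.* Let $\mathcal R(\mu)$ be the determinant of the $4\times4$ Sylvester matrix of $S$ and $T$ as quadratics in $\nu$. Since $T(0,0)<0$ and $T_\mu\le0$, the polynomial $T(\cdot,\mu)$ is nonzero for $\mu>0$. Each such $\mu$ therefore gives at most two common zeros. They yield independent null vectors $(1,\nu,\nu^2,\nu^3)$ of the Sylvester matrix. It follows that $\mathcal R$ has at least $2k-1$ positive zeros, counted with multiplicity.

Let $x_1,x_2$ be linearly independent affine functions of $\nu$. Write $S=S_0x_1^2+S_1x_1x_2+S_2x_2^2$, and similarly for $T$. Up to a nonzero constant factor,

$$\mathcal R=(S_0T_2-S_2T_0)^2-(S_0T_1-S_1T_0)(S_1T_2-S_2T_1). \tag{3.3}$$

Let $\delta=\mu+\lambda_l\to0$. If $\lambda_l$ occurs once and $\ell_l=0$, there is no pole. If it occurs once and $\ell_l\ne0$, take $x_1=\ell_l$. Then $S_0,S_1=O(\delta^{-1})$, $T_0=O(\delta^{-2})$ and $S_2,T_1,T_2=O(1)$, so $\mathcal R=O(\delta^{-4})$. If $\lambda_l$ is repeated, then $S=O(\delta^{-1})$ and $T=O(\delta^{-2})$, so $\mathcal R=O(\delta^{-6})$. Also $\mathcal R=O(\mu^4)$ at infinity. Consequently

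$$\mathcal R(\mu)\prod_{l=1}^{d-1}(\mu+\lambda_l)^4$$

is a polynomial of degree at most $4d$.

It remains to show that it is not zero. If $0\notin V$, then $\mu^{-4}\mathcal R$ tends to the resultant of $4\omega+\nu\omega'$ and $-2\omega$ as $\mu\to\infty$. This is nonzero because $\omega$ has two simple nonzero complex roots. If $0\in V$, take $x_1=\nu-1$ and $x_2=1$. Then

$$S_0\sim6\gamma\mu,\quad S_1\sim2\gamma\mu,\quad T_0\sim-2\gamma\mu,\quad T_2\to-3q(1),\quad S_2,T_1=O(1),$$

and (3.3) gives $\mathcal R\sim24\gamma^3q(1)\mu^3$.

We conclude that $2k-1\le4d$, that is, $k\le2d$. □

The following lemma shows that the minimizers impose independent conditions on quadratics. It is a variant of Castelnuovo's classical observation on $2d+1$ points in dimension $d$.

**Lemma 3.2** *Under Assumption 2.1, arbitrary values at the global minimizers of (1.1) can be interpolated by a quadratic.*

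Proof. Otherwise there are $m\ge1$ minimizers $s_i$ and numbers $\alpha_i\ne0$ with $Z\,\mathrm{diag}(\alpha)Z^T=0$, where $Z$ has the columns $(1,s_i)$. Sylvester's rank inequality gives $2\,\mathrm{rank}\,Z\le m$. If the affine hull of these points has dimension $d$, this says that $m\ge2d+2$. Then $m\ge2$, so $d\ge1$, contradicting Theorem 3.1. □

We need three standard facts on semialgebraic sets (see [12, 13]).

- A set defined by polynomial inequalities and real quantifiers is semialgebraic. In particular, $D_{n,k}$ is semialgebraic.
- A semialgebraic map onto an open set has a section that is real analytic on some nonempty open subset.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

**Theorem 3.3** *If $2k>3n$, then $D_{n,k}$ has empty interior.*

Proof. Suppose that $k\ge2$ and that $D_{n,k}$ has interior points. We show that $2k\le3n$. Fix $h$ and $\sigma=2$. On some open set of tuples $\boldsymbol\nu$, we can choose an admissible $P$ analytically in $\boldsymbol\nu$, so that $\Psi(\cdot\,;\boldsymbol\nu)$ is nonnegative on $(0,\infty)$ and vanishes there exactly at $\nu_1,\dots,\nu_k$.

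Since $s(\nu_i)\neq0$, the implicit function theorem shows that $\Psi$ is jointly analytic near each of these zeros. Their orders $o_i\ge2$ are finite and upper semicontinuous in $\boldsymbol\nu$. We work at a tuple minimizing $\sum o_i$, near which every $o_i$ is constant.

Let $W$ be the space of functions $\nu\mapsto\tilde P(s(\nu))$, where $\tilde P$ runs over all quadratics. We first show that $\dim W\le3n$. Use (3.1) with $V=R^n$. Along the curve $s(\nu)$ we have $y_l=\ell_l/(\lambda_l+\mu)$ with $\mu=\nu^2\|s(\nu)\|$. Hence

$$(\lambda_l-\lambda_{l'})\,y_ly_{l'}=\ell_ly_{l'}-\ell_{l'}y_l .$$

So $W$ lies in the span of the following functions:

- $1,\nu,\nu^2$;
- $y_l,\nu y_l,y_l^2$, for each $\lambda_l$ that occurs once;
- the six functions $\nu^a(\lambda+\mu)^{-b}$ with $a\in\{0,1,2\}$ and $b\in\{1,2\}$, for each repeated value $\lambda$.

There are at most $3n$ of them.

Next we show that $\dim W\ge2k$. As $s(\nu)$ is a minimizer,

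$$\psi_i:=\frac{\partial\Psi}{\partial\nu_i}=\frac{\partial P}{\partial\nu_i}(s(\nu))\in W .$$

Near $\nu_i$, the function $\Psi$ is $(\nu-\nu_i)^{o_i}$ times a nonvanishing analytic function of $(\nu,\boldsymbol\nu)$. Thus $\psi_i$ has a zero of order exactly $o_i-1$ at $\nu_i$, and of order at least $o_{i'}$ at every other $\nu_{i'}$. So $\psi_1,\dots,\psi_k$ are linearly independent. They lie in the kernel of the map $W\to R^k$ that evaluates at $\nu_1,\dots,\nu_k$. This map is onto by Lemma 3.2, whence $\dim W\ge2k$. □

**Remark:** If the cubic term in (1.1) is replaced by $\|s\|^2$, then $\Psi(\nu)=Q(\nu,\nu^2)$ is a nonzero rational function whose numerator has degree at most $2n+2$. That model has at most $n+1$ global minimizers. The next section shows that the cubic model exceeds this number for every $n\ge4$.

## 4. Models with prescribed denominators

We perturb a function that vanishes along a whole curve. Each pair of variables will supply three minimizers.

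Let $n\ge2$, write $n-2=2j+\chi$ with $\chi\in\{0,1\}$, and set

$$K=\lfloor3n/2\rfloor-1=3j+2+\chi .$$

We write points of $R^{n-2}$ as $y=(y_0,y_1,\dots,y_j)$, with $y_0$ real and $y_1,\dots,y_j$ complex. The inner product is $\langle y,e\rangle=\mathrm{Re}\sum\bar y_le_l$. If $\chi=0$, the variable $y_0$ and all terms associated with it are omitted.

Fix $0<\nu_1<\dots<\nu_k$ with $1\le k\le K$, and put

$$N_0(\nu)=\big((\nu-1)^2+1\big)^{K-k}\prod_{i=1}^k(\nu-\nu_i)^2 .$$

Below, $N$ ranges over a small compact neighborhood of $N_0$ among the real monic polynomials of degree $2K$. The first lemma is a partial fraction decomposition.

**Lemma 4.1** *There are positive numbers $a,\beta_0,\dots,\beta_j,\kappa_1,\dots,\kappa_j$, a real affine function $\ell(\nu)$ and a quadratic $U(\nu,y)$, all smooth in $N$, with the following property. Set*

$$\kappa_0=0,\quad \hat y_l=\frac{\kappa_l}{\nu-\mathrm i\beta_l},\quad\hat X=\|\hat y\|^2,\quad\Pi=\prod_{l=1}^j(\nu^2+\beta_l^2),\quad\Theta=\Pi^3(\nu^2+\beta_0^2)^\chi .$$

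*Then*

$$\frac N\Theta=U(\nu,\hat y)+\nu^2(\nu-a)^2-\frac5{48}\nu^2\hat X^3-\frac{\chi\,\ell^2}{\nu^2+\beta_0^2}. \tag{4.1}$$

Proof. All zeros of $N$ have positive real part. So $\arg N(\mathrm i\beta)$ decreases, with negative derivative, from $0$ to $-K\pi$ as $\beta$ runs from $0$ to $\infty$. Since $j+1<K$, we may define $\beta_1<\dots<\beta_j$ by

$$\arg N(\mathrm i\beta_l)=-(l+1)\pi .$$

Fix a positive $\beta_0$ larger than all of them.

For $1\le l\le j$, both $N$ and $\Theta/(\nu^2+\beta_l^2)^3$ are real and of sign $(-1)^{l-1}$ at $\nu=\mathrm i\beta_l$. Define $\kappa_l>0$ by equating their quotient there to $\frac5{48}\beta_l^2\kappa_l^6$. Because $\hat X=\sum\kappa_l^2/(\nu^2+\beta_l^2)$, this matches the third order poles in (4.1).

If $\chi=1$, choose $\ell$ so that $\ell(\mathrm i\beta_0)^2=-N(\mathrm i\beta_0)/\Pi(\mathrm i\beta_0)^3$. This number is nonzero, so the choice can be made smoothly. It matches the poles at $\pm\mathrm i\beta_0$. Finally, let $2a$ be the sum of the zeros of $N$. This matches the terms $\nu^4$ and $\nu^3$ at infinity.

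The part of (4.1) left for $U(\nu,\hat y)$ is now a polynomial of degree at most $4j+2$ divided by $\Pi^2$. By partial fractions, the real affine functions of $(\nu,\hat y)$ are exactly the polynomials of degree at most $2j+1$ divided by $\Pi$. Their products span the required space, and a smooth choice of $U$ follows. □

For $\epsilon>0$ we define functions of $(\nu,t,y)\in R^n$. Let

$$X=\|y\|^2,\quad e_l=(\nu-\mathrm i\beta_l)y_l-\kappa_l,\quad L=\sum_l\kappa_l\,\mathrm{Re}\,y_l,\quad v=(\nu-a+\delta_1t)^2+\delta_2t+\delta_3t^2,$$

and

$$P=\|e\|^2-\nu^2X-\frac\epsilon4L^2-2\epsilon y_0\ell+\epsilon^2(t^2+U)-\frac{2\nu^2}{3\epsilon}, \tag{4.2}$$

$$F=P+\frac23\sqrt\epsilon\,\nu^2\big(\epsilon^{-1}+X+\epsilon^2v\big)^{3/2}. \tag{4.3}$$

The terms of degree four in $\|e\|^2-\nu^2X$ cancel, so $P$ is a quadratic. We use two choices of $\delta=(\delta_1,\delta_2,\delta_3)$.

*case a:* $\delta=((1-a)\epsilon^4,\,2\epsilon,\,\epsilon^5)$.

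*case b:* $\delta_2=\delta_3=0$ and $\delta_1=\big(\frac2{3\epsilon^3}-p\big)^{-1/2}$, where $p$ is the coefficient of $\nu^2$ in $U$.

In both cases $\delta$ is smooth in $(\sqrt\epsilon,N)$ and vanishes at $\epsilon=0$. Moreover, $\epsilon^{-1}+X+\epsilon^2v$ is the squared norm of an affine map. The next lemma places the zeros of $\Psi(\nu)=\min_{t,y}F$.

**Lemma 4.2** *In both cases, for all small $\epsilon>0$, $P$ is strictly convex in $(t,y)$. There are polynomials $N_\epsilon$, tending to $N_0$ as $\epsilon\to0$, such that for $N=N_\epsilon$:*

*(i) $\Psi(\nu_i)=\Psi'(\nu_i)=0<\Psi''(\nu_i)$ for each $i$, and $\Psi>0$ elsewhere on $[0,\infty)$;*

*(ii) the map $N\mapsto(\Psi(\nu_i),\Psi'(\nu_i))_{i\le k}$ has a surjective derivative.*

Proof. The quadratic part of $P$ in $(t,y)$ is $\epsilon^2t^2+\sum\beta_l^2|y_l|^2+O(\epsilon)\|y\|^2$. So $P$ and $F$ are strictly convex in $(t,y)$. Put

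$$\rho(x)=\frac2{3\epsilon}\big((1+\epsilon x)^{3/2}-1\big)=x+\frac\epsilon4x^2-\frac{\epsilon^2}{24}x^3+O(\epsilon^3),$$

where the expansion holds for bounded $x$. Then

$$F=\|e\|^2+\nu^2\big(\rho(X+\epsilon^2v)-X\big)-\frac\epsilon4L^2-2\epsilon y_0\ell+\epsilon^2(t^2+U). \tag{4.4}$$

Since $\langle y,e\rangle=\nu X-L$, we also have

$$\nu^2X^2-L^2=\langle y,e\rangle(\nu X+L). \tag{4.5}$$

*Step 1: bounded $\nu$.* Substitute $y=\hat y+\epsilon\xi$. Then $e=\epsilon\eta$ with $\eta_l=(\nu-\mathrm i\beta_l)\xi_l$. By (4.4) and (4.5), $\epsilon^{-2}F$ extends to $\epsilon=0$ as a smooth function of $(\sqrt\epsilon,N,\nu,t,\xi)$. Its value at $\epsilon=0$ is

$$\|\eta\|^2+\tfrac12\nu\hat X\langle\hat y,\eta\rangle-2\xi_0\ell+t^2+U(\nu,\hat y)+\nu^2(\nu-a)^2-\tfrac1{24}\nu^2\hat X^3 .$$

This is a strictly convex quadratic in $(t,\xi)$. Minimizing over $\eta_1,\dots,\eta_j$ contributes $-\frac1{16}\nu^2\hat X^3$, and minimizing over $\xi_0$ contributes $-\ell^2/(\nu^2+\beta_0^2)$. As $\frac1{16}+\frac1{24}=\frac5{48}$, the minimum is $N/\Theta$ by (4.1).

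The implicit function theorem continues the stationary point to small $\epsilon$, and by convexity it remains the minimizer. Hence, on any compact interval of $\nu$, the function $\epsilon^{-2}\Psi$ is smooth in $(\sqrt\epsilon,N,\nu)$ and equals $N/\Theta$ at $\epsilon=0$.

*Step 2: large $\nu$.* Let $C$ denote constants independent of $\epsilon$ and $N$. For $\nu\ge1$,

$$\nu\|y\|\le C(1+\|e\|),\qquad|y_0\ell|\le C\|e\|,\qquad|U|\le C(\nu^2+\|e\|^2).$$

We claim that for small $\epsilon$, at each point with $\nu\ge1$,

$$F\ge\epsilon^2\big(t^2+\theta\nu^2v-C\nu^2\big)\quad\text{for some }\theta\in[1,2]. \tag{4.6}$$

If $\|e\|\ge1$, use $\rho(x)\ge x$ in (4.4). The term $\|e\|^2$ absorbs all terms of size $O(\epsilon\|e\|^2)$, and (4.6) holds with $\theta=1$.

If $\|e\|\le1$, take $\theta=\rho'(X)=(1+\epsilon X)^{1/2}$. Since $\rho''>0$ and $\rho''''>0$,

$$\rho(X+\epsilon^2v)\ge X+\frac\epsilon4X^2-\frac{\epsilon^2}{24}X^3+\theta\epsilon^2v .$$

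Here $\nu^2X^3\le C$, and (4.5) gives $|\nu^2X^2-L^2|\le C\|e\|$. Now (4.6) follows from $\|e\|^2-C\epsilon\|e\|\ge-C^2\epsilon^2/4$.

In case a, $\delta_1^2\le\delta_3$ for small $\epsilon$, so $v\ge\frac12(\nu-a)^2+2\epsilon t$. Minimizing over $t$ in each case, we obtain

$$t^2+\theta\nu^2v\ \ge\ \begin{cases}\frac12\nu^2(\nu-a)^2-4\epsilon^2\nu^4&\text{in case a},\\[2pt] \nu^2(\nu-a)^2/(1+\delta_1^2\nu^2)&\text{in case b}.\end{cases}$$

So there is a fixed $\nu_*>\nu_k$ such that $\Psi>0$ on $[\nu_*,\infty)$, for all $N$ and all small $\epsilon$.

*Step 3: choice of $N$.* Consider the $2k$ equations

$$\epsilon^{-2}\Psi(\nu_i)=\epsilon^{-2}\Psi'(\nu_i)=0 .$$

They hold at $(\epsilon,N)=(0,N_0)$. As $N_0$ vanishes doubly at each $\nu_i$, their derivative there in a direction $\dot N$ consists of the values and first derivatives of $\dot N/\Theta$ at the $\nu_i$. The polynomial $\dot N$ is arbitrary of degree at most $2K-1$, so this derivative is onto by Hermite interpolation.

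The implicit function theorem gives $N_\epsilon$ and (ii). Statement (i) follows from Step 2 and the convergence $\epsilon^{-2}\Psi\to N_0/\Theta$ in $C^2[0,\nu_*]$. □

Case a gives arbitrary denominators.

**Theorem 4.3** *Let $n\ge2$ and $1\le k\le\lfloor3n/2\rfloor-1$. Then $D_{n,k}$ contains every tuple $0<\nu_1<\dots<\nu_k$.*

Proof. In case a, with $N=N_\epsilon$, put

$$s=\big(\epsilon^{-1/2}(1+\epsilon^4t),\ \epsilon(\nu-a+\delta_1t),\ y\big),\qquad h=\big((a-1)\sqrt\epsilon,\ \epsilon^{-1},\ 0\big),\qquad\sigma=2\sqrt\epsilon .$$

The map $(\nu,t,y)\mapsto s$ is an affine bijection, with $1+h^Ts=\nu$ and $\|s\|^2=\epsilon^{-1}+X+\epsilon^2v$. Thus (4.3) has the form (2.1). The quadratic $P$ is admissible, because it is strictly convex in $(t,y)$ and $\Psi(0)>0$. Lemmas 2.1 and 4.2(i) give the result. □

Case b lets us add one more minimizer, near $s=0$, and so reach the threshold of Theorem 3.3.

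**Theorem 4.4** *For $n\ge2$, the set $D_{n,\lfloor3n/2\rfloor}$ has nonempty interior.*

Proof. *Step 1: the model.* Take $k=K$ in case b. Fix a small $\epsilon$, and let $N$ be near $N_\epsilon$. Use the coordinates $\nu$ and

$$z=(z_1,y),\qquad z_1=\epsilon(\nu-a+\delta_1t).$$

Then $\epsilon^2t^2=\delta_1^{-2}(z_1+\epsilon a-\epsilon\nu)^2$, and the choice of $\delta_1$ cancels the coefficient of $\nu^2$ in (4.2). Thus

$$P=\nu A(z)+P_0(z),$$

where $A$ is affine, and $P_0$ is positive and strictly convex by Lemma 4.2. For $\zeta>0$ put

$$s=\big(\epsilon^{-1/2}(\zeta\nu-1),\,z\big),\qquad h=(\sqrt\epsilon,0),\qquad\sigma=2\sqrt\epsilon .$$

The denominator is now $u=1+h^Ts=\zeta\nu$. By Lemma 2.1,

$$\varphi(s)=\frac{\zeta A(z)}u+\frac{\zeta^2P_0(z)}{u^2}+\frac\sigma3\|s\|^3$$

is a constant plus a model satisfying Assumption 2.1.

*Step 2: its minimizers.* Let $s_\zeta$ be the unique minimizer of $\varphi$ on the ball $\Omega$ of Theorem 2.3, and let $b=-\varphi(s_\zeta)$. On $\Omega$ we have $\varphi=\frac\sigma3\|s\|^3+O(\zeta)$. So $s_\zeta\to0$ and $b=O(\zeta)$ as $\zeta\to0$, uniformly in $N$. Also $b$ is continuous in $N$.

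Outside $\Omega$ we have $\|s\|>1/(2\sqrt\epsilon)$, and

$$\varphi+b\ge b-|A(z)|/\nu+\tfrac\sigma3\|s\|^3 .$$

This is positive for $\nu\ge\bar\nu$, if $\bar\nu>\nu_K$ is a large fixed number and $\zeta$ is small. On $\Omega$ we have $\nu\ge1/(2\zeta)>\bar\nu$. Hence, in the region $\nu\ge\bar\nu$, the function $\varphi+b$ is nonnegative and vanishes only at $s_\zeta$.

For $0\le\nu\le\bar\nu$, consider

$$\nu^2(\varphi+b)=P+b\nu^2+\frac23\sqrt\epsilon\,\nu^2\big(\epsilon^{-1}(1-\zeta\nu)^2+\|z\|^2\big)^{3/2}.$$

The right side is smooth near $\zeta=b=0$, where it equals $F$. Its minimum over $z$ therefore tends to $\Psi$ in $C^2[0,\bar\nu]$ as $\zeta\to0$, uniformly in $N$, and it is continuous in $N$.

Since $k=K$, the map in Lemma 4.2(ii) is a local diffeomorphism. By Brouwer's fixed point theorem, its zero persists under small continuous perturbations. So we can choose $N$, tending to $N_\epsilon$ as $\zeta\to0$, for which this minimum has double zeros at $\nu_1,\dots,\nu_K$. By Lemma 4.2(i), it is positive elsewhere on $[0,\bar\nu]$. We have shown that, for small $\zeta$,

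$$(\zeta\nu_1,\dots,\zeta\nu_K,\ 1+h^Ts_\zeta)\in D_{n,K+1}. \tag{4.7}$$

*Step 3: the last denominator can be moved.* By (4.2), $A(z)$ equals $-2\epsilon\delta_1^{-2}(z_1+\epsilon a)$ plus an affine function of $y$ whose coefficients stay bounded as $\epsilon\to0$. At $N=N_\epsilon$, put $\hat g=(-\sqrt\epsilon A(0),\nabla A)$. As $\epsilon\to0$,

$$\epsilon A(0)\to-\tfrac43a(N_0)\neq0,\qquad\|\hat g\|\sim\tfrac43\epsilon^{-2}. \tag{4.8}$$

For fixed $\epsilon$ and $\zeta\to0$, the equation $\nabla\varphi(s_\zeta)=0$ reads $\sigma\|s_\zeta\|s_\zeta=-\zeta(\hat g+o(1))$. Hence

$$h^Ts_\zeta=\sqrt\zeta\,(\Gamma_\epsilon+o(1)),\qquad\Gamma_\epsilon=\frac{\epsilon A(0)}{\sqrt{\sigma\|\hat g\|}} .$$

By (4.8), $\Gamma_\epsilon$ is nonzero and tends to zero with $\epsilon$. So it takes infinitely many values.

Suppose that $D_{n,K+1}$ has empty interior. Then some nonzero polynomial $G$ vanishes on it. Let $m$ be its degree in the last variable, and let $G_m$ be the corresponding leading coefficient. Choose $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ with $G_m(\boldsymbol\nu)\ne0$. Then $G_m(\zeta\boldsymbol\nu)\ne0$ for all small $\zeta>0$.

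Take $m+1$ small values of $\epsilon$ with distinct $\Gamma_\epsilon$, and then one sufficiently small $\zeta$. By (4.7), the polynomial $G(\zeta\boldsymbol\nu,\cdot)$ of degree $m$ has $m+1$ distinct zeros. This is a contradiction. □

**Remark:** The analysis in [1] uses the safeguards $c_1\le1+h^Ts\le c_2$ and $\|h\|\le h_{max}$. We read the first as a restriction on the step, since imposing it for all $s$ forces $h=0$. These safeguards do not restore uniqueness. By Theorem 4.3 and rescaling, for any $n\ge2$, $h\ne0$, $\sigma>0$ and $0<c_1<c_2$, there are $g$ and $B\succ0$ giving $\lfloor3n/2\rfloor-1$ global minimizers with denominators in $(c_1,c_2)$. The restriction $\|h\|\|s\|\le\frac12$ does restore uniqueness, by Theorem 2.3.

## 5. Conclusions

With a positive definite matrix, the ACCO model has at most $2n$ global minimizers on the half-space of positive denominators. For $n\ge2$, the largest number of global minimizers whose denominators can vary over an open set is exactly $\lfloor3n/2\rfloor$. Within the ball $\|h\|\|s\|\le\frac12$ there is at most one critical point, and this constant is sharp.

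The largest possible number of global minimizers is $2$ for $n=1$. For $n\ge2$ we have only placed it between $\lfloor3n/2\rfloor$ and $2n$. By Theorem 3.3, any model exceeding the lower value must have denominators that satisfy a nontrivial polynomial equation, which depends only on $n$ and the number of minimizers. Whether such a model exists remains open.
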